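\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{teo}{Theorem}
\newtheorem{lema}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\def\Z{\mathbb{Z}}
\def\Q{\mathbb{Q}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\F{\mathcal{F}}
\def\C{\mathcal{C}}
\def\cN{\mathcal{N}}
\def\cK{\mathcal{K}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}}
\def\bZ{\mathbf{Z}}
\def\bS{\mathbf{S}}
\def\bB{\mathbf{B}}
\def\bc{\mathbf{c}}
\def\bd{\mathbf{d}}
\DeclareMathOperator{\supp}{supp}

\title{Exact count and cluster laws of renewal processes without mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\tableofcontents

\begin{abstract}
Abadi recently studied sums of clustered indicator variables through a coefficient $\Psi(q)$ that only compares counts. We ask how much randomness is forced by its best possible value, $\Psi(q)=1$ for all $q$. Call two stationary binary processes \emph{twins} if they have exactly the same law for the count in every window, and the same joint law for a cluster's size, its duration and the count in any window that follows it. Let $\mu$ be an aperiodic renewal process of density $0<p<1$. We prove that an ergodic invertible system of positive entropy is isomorphic to a twin of $\mu$ if and only if its entropy is less than $h(\mu)$, or it is Bernoulli with entropy $h(\mu)$. We also construct an ergodic twin of polynomial word complexity. In particular, a deterministic process can have exactly binomial sums and $\Psi(q)=1$ for all $q$. When only the count laws of a two-state Markov chain with positive transitions are prescribed, an ergodic process of complexity $O(n^5)$ achieves them. For almost every such chain, none has complexity below $n^3/6$.
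\end{abstract}

\section{Introduction}

In 1967 R\'enyi \cite{renyi} proved that a point process on the line is Poisson as soon as its count in every finite union of intervals has the corresponding Poisson law. Single intervals are not enough, by examples of Shepp (see \cite{goldman}), Moran \cite{moran} and Sz\'asz \cite{szasz}. For a stationary sequence of indicators $(I_j)$, with $N_n=I_0+\dots+I_{n-1}$, the property in question reads
\begin{equation}\label{binom}
\P(N_n=s)=\binom ns p^s(1-p)^{n-s}\qquad\text{for all } 0\le s\le n .
\end{equation}
Under (\ref{binom}), $N_n$ obeys every deviation inequality of the independent case. The classical examples are local perturbations of the independent process. They do not tell how far from independence one can go.

This question returns in the work of Abadi \cite{abadi} on large deviations of $N_n$ when the occurrences come in clusters. His hypothesis concerns one coefficient $\Psi(q)\ge 1$, where $q$ is the largest distance allowed between consecutive occurrences in a cluster. It compares the count that follows a cluster with the stationary count. Abadi presents it as a much weakened form of $\psi$-mixing, which requires no asymptotic independence and is best when close to one. Yet the examples worked out in \cite{abadi} are Markov or regenerative.

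We therefore ask: \emph{how much randomness is forced when $\Psi(q)=1$ for every $q$?} More generally, which processes have exactly the count and cluster laws of a given model, and hence its coefficients and its deviation probabilities? We call them \emph{twins} of the model.

Several earlier results point in this direction. Grillenberger and Krengel \cite{gk} strengthened Krieger's generator theorem \cite{krieger} by prescribing the joint law of finitely many consecutive variables. Flaminio \cite{flaminio} built, for each fixed $k$, a mixing $k$-wise independent process of zero entropy. In both cases the law of $N_n$ is fixed only for bounded $n$. Burton and Denker \cite{bd} found in every aperiodic ergodic system a function that satisfies the central limit theorem, and Kosloff and Voln\'y \cite{kv} did the same for the local limit theorem. These statements are asymptotic. Here the function is an indicator, and the laws are exact for all $n$ at once.

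The proofs combine four ingredients.
(1) On a block of length $L$, all count and cluster statistics together impose only polynomially many linear conditions.
(2) By Carath\'eodory's theorem, polynomially many words suffice to meet them. This use of the theorem appears in Koller and Megiddo \cite{km}. We iterate it on doubling blocks, in the spirit of Nisan \cite{nisan}.
(3) A pigeonhole argument, as in the Prouhet--Tarry--Escott problem, gives two disjoint sets of words that the statistics cannot distinguish. Used as markers, in the manner of Keane and Smorodinsky \cite{ks}, they carry hidden bits.
(4) By Austin's weak Pinsker theorem \cite{austin}, a low rate of hidden bits is enough to store the non-Bernoulli part of an ergodic system.

Theorem \ref{gen} determines which ergodic systems of positive entropy are twins of an aperiodic renewal process. Theorem \ref{poly} gives twins with only polynomially many words of each length. Theorem \ref{lower} shows that, for independent sequences and for almost every two-state chain, an ergodic twin has at least nearly quadratic and cubic complexity, respectively. We do not classify the zero-entropy systems that carry twins, and we do not find the optimal exponent.

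Section 2 fixes the definitions. Section 3 states the theorems and gives examples. Section 4 contains the proofs, and Section 5 lists the known results that they use.

\section{Definitions}

\subsection{Framework}

A \emph{process} is a probability $\mu$ on $\{0,1\}^{\Z}$ invariant under the shift $\sigma$. The coordinates are $I_j$, the probability of a word $w$ is $\mu(w)$, and $p=\mu(1)$. We put $N_a^b=\sum_{j=a}^bI_j$ and $N_n=N_0^{n-1}$. The \emph{complexity} $c_\mu(n)$ is the number of words of length $n$ with positive probability. Entropy rates are denoted by $h$ and Shannon entropies by $H$. We write $h_p=-p\log p-(1-p)\log(1-p)$. Mixing is meant in the ergodic-theoretic sense.

A \emph{system} $\bX$ is an invertible measure-preserving map $T$ of a standard probability space. The \emph{visit process} of a set $A$ is the law of $(\mathbf 1_A\circ T^j)_{j\in\Z}$. The set $A$ \emph{generates} if this coding is an isomorphism.

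A process is a \emph{renewal process} if, given $I_0=1$, the distances between consecutive ones are independent with a common law $\pi$ of mean $1/p$. It is \emph{aperiodic} if $\supp\pi$ has greatest common divisor 1. In that case it is mixing.

For a process $\mu$, let $W_L$ be the linear span of the functions $w\mapsto\mu(uwv)$ on $\{0,1\}^L$, where $u,v$ range over finite, possibly empty, words. We say that $\mu$ has \emph{bounded rank} or \emph{polynomial rank} if $\dim W_L$ is bounded or polynomially bounded. Functions of finite Markov chains have bounded rank, and renewal processes have polynomial rank (Lemma \ref{rank}).

\subsection{The problem}

Fix $q\ge1$. Following \cite{abadi}, the first cluster ends at
\[
\tau=\tau_q=\inf\{j\ge0:\ I_j=1,\ I_{j+1}=\dots=I_{j+q}=0\},
\]
and, given $I_0=1$, its residual size is $N_1^\tau$. Set
\[
\Psi(q)=\sup_{m,r,s}\frac{\mu\big(N_{\tau+q+1}^{\tau+q+m}=s\ \big|\ I_0=1,\ N_1^\tau=r\big)}{\mu(N_m=s)},
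\]
omitting undefined ratios. In \cite{abadi} the later window is written $[\tau+q+1,n-1]$. We compare windows of equal deterministic length, which is the reading that gives the value computed in Example (a) of that paper. Independent sequences then have $\Psi(q)=1$ for all $q$, because $\tau+q$ is a stopping time.

The restriction to counts is what makes the question nontrivial. Suppose that $\mu(10)>0$ and that the ratio equals one for \emph{every} event after the gap, for $q=1$ and $q=2$. Taking $r=0$ gives $\mu(10v)=\mu(10)\mu(v)$ and $\mu(100v)=\mu(100)\mu(v)$ for all words $v$. Hence $\mu(0v)=\mu(0)\mu(v)$, and the process is independent.

A \emph{test} $f$ is an indicator function of $(I_0,\dots,I_{m-1})$, together with its \emph{window} $[0,m)$. Given a family $\F$ of tests, a process $\nu$ is an \emph{$\F$-twin} of $\mu$ if $\int f\,d\nu=\int f\,d\mu$ for all $f\in\F$. Let $\cN$ be the family of the events $\{N_m=s\}$. Let $\cK$ consist of $\cN$ and all the events
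\begin{equation}\label{cluster}
\{I_0=i,\ \tau_q=t,\ N_1^t=r,\ N_{t+q+1}^{t+q+m}=s\},
\end{equation}
with $i\in\{0,1\}$, $q\ge1$ and $t,r,m,s\ge0$. A \emph{twin} is a $\cK$-twin, and a \emph{count twin} is an $\cN$-twin. Twins have the same law of $N_n$ for every $n$. For every $q$ they have the same law of the residual cluster size and the same $\Psi(q)$, under either reading of its definition.

A \emph{section} of a test $f$ is a function on $\{0,1\}^L$ obtained from a translate $f\circ\sigma^a$, $a\in\Z$, by fixing all coordinates outside $[0,L)$. Let $V_L=V_L(\F)$ be the span of the constants and of all sections of members of $\F$. We call $\F$ \emph{thin} if $\dim V_L=e^{o(L)}$, and \emph{polynomial} if $\dim V_L$ is polynomially bounded. Both $\cN$ and $\cK$ are polynomial (Lemma \ref{dim}).

\section{Main results}

\subsection{Theorems}

\begin{teo}\label{gen}
Let $\mu$ be an aperiodic renewal process with $0<p<1$. Let $\F$ be a thin family containing $\cN$, for instance $\F=\cK$. Let $\bX$ be an ergodic system of positive entropy. The following are equivalent.
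\begin{itemize}
\item[(i)] $\bX$ has a generating set whose visit process is an $\F$-twin of $\mu$.
\item[(ii)] Either $h(\bX)<h(\mu)$, or $\bX$ is isomorphic to a Bernoulli shift of entropy $h(\mu)$.
\end{itemize}
\end{teo}

\begin{remark}
Thinness cannot be relaxed to any exponential rate. Let $\F$ consist of $\cN$ and all tests that depend only on coordinates in $k\Z$. Then $\dim V_L=O(2^{L/k})$, and every $\F$-twin of an independent sequence has entropy at least $h_p/k$.

Positive entropy cannot simply be dropped either. The variances of the $N_n$ determine the covariances of the $I_j$, so in a count twin of $\mu$ these tend to zero. This is impossible for a set of measure $p$ in an irrational rotation.
\end{remark}

Some zero-entropy systems do carry twins, and they can be very small.

\begin{teo}\label{poly}
Let $\mu$ be a mixing process.
\begin{itemize}
\item[(a)] If $\mu$ has polynomial rank and $\F$ is polynomial, then $\mu$ has an ergodic $\F$-twin $\nu$ with $c_\nu(n)=O(n^C)$ for some $C$.
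\item[(b)] If $\mu$ has bounded rank, it has an ergodic count twin $\nu$ with $c_\nu(n)=O(n^5)$.
\end{itemize}
\end{teo}

The next theorem limits how small they can be.

\begin{teo}\label{lower}
Let $\nu$ be an ergodic count twin of $\mu$, and let $n\ge1$.
\begin{itemize}
\item[(a)] Let $\mu$ be the two-state Markov chain that moves from 1 to 1 with probability $\rho$ and from 0 to 1 with probability $\eta$. If $\rho,\eta\in(0,1)$ are algebraically independent over $\Q$, then
\[
c_\nu(n)\ge\frac{n^3+5n+6}{6}.
\]
\item[(b)] If $\mu$ is independent, with any $0<p<1$, then
\[
c_\nu(n)\ge\frac{(1-p)\,n^2}{16\,(1+2\log_2n)}.
\]
\end{itemize}
\end{teo}

We can now answer the question of the introduction.

\begin{cor}\label{answer}
Fix $0<p<1$. Let $\mathcal M_p$ be the class of ergodic processes that satisfy (\ref{binom}) and have $\Psi(q)=1$ for every $q\ge1$.
\begin{itemize}
\item[(a)] Every ergodic system with entropy in $(0,h_p)$ is isomorphic to a member of $\mathcal M_p$.
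\item[(b)] Every ergodic system of positive entropy contains a set whose visit process belongs to $\mathcal M_p$.
\item[(c)] Some member of $\mathcal M_p$ has polynomial complexity. None has complexity $o(n^2/\log n)$.
\end{itemize}
\end{cor}

\begin{proof}
Take $\mu$ independent and $\F=\cK$. Theorem \ref{gen} gives (a). For (b), apply (a) to a Bernoulli factor of small positive entropy, which exists by Theorem \ref{classical}(b). Theorems \ref{poly} and \ref{lower} give (c).
\end{proof}

\begin{remark}
Applying (a) to the product of a Bernoulli shift and an irrational rotation gives a member of $\mathcal M_p$ that is not weakly mixing. The process in (c) has zero entropy, so its remote past determines its whole future. Its classical $\psi$-mixing coefficient is thus infinite at every lag, although $\Psi\equiv1$.
\end{remark}

\subsection{Examples}

\begin{itemize}
\item[(a)] \emph{Markov chain.} In Example (a) of \cite{abadi}, the visits to the distinguished state $\ell$ form the two-state chain above, with $\eta=q_\ell$. For $\rho,\eta\in(0,1)$ this is an aperiodic renewal process of bounded rank, with
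\[
p=\frac{\eta}{1-\rho+\eta},\qquad h(\mu)=p\,h_\rho+(1-p)\,h_\eta .
\]
Every ergodic system of smaller positive entropy is isomorphic to a twin of it. For Lebesgue almost every $(\rho,\eta)$, the infimum of the complexity exponents of its ergodic count twins lies between 3 and 5.

\item[(b)] \emph{Success runs.} Let $(\xi_j)$ be independent Bernoulli$(\rho)$ variables with $0<\rho<1$. Put $I_j=\xi_j\cdots\xi_{j+k-1}$, with $k\ge2$. This is an aperiodic renewal process, and it clusters, since $\P(I_1=1\mid I_0=1)=\rho>p=\rho^k$. For $q=k$, the event $\{I_0=1,\tau=t\}$ says that $\xi_0=\dots=\xi_{t+k-1}=1$ and $\xi_{t+k}=0$. Hence $\Psi(k)=1$ and the residual cluster size is geometric. Theorem \ref{poly} gives a deterministic process with the same unbounded cluster sizes and $\Psi(k)=1$.

\item[(c)] \emph{Several windows.} Fix $k$, and add to $\cK$ all the events that prescribe the counts in $k$ intervals. The family remains polynomial by Lemma \ref{dim}(b). So the processes in Corollary \ref{answer} can be chosen with independent counts in any $k$ disjoint intervals. In particular they can be $k$-wise independent.

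\item[(d)] \emph{Generalized Smith model.} In Example (d) of \cite{abadi}, the runs of a symbol $b$ and the gaps between them form an alternating renewal process. Suppose all symbols have positive weight. Then gaps of lengths 1 and 2 both occur, so the process is mixing. By Lemma \ref{rank} and Theorem \ref{poly}, it has an ergodic twin of polynomial complexity.
\end{itemize}

\section{Proofs}

\subsection{Linear conditions on a block}

We need two subspaces of $V_L$. Let $V_L^\partial$ be the span of the constants and of those sections for which the translated window $[a,a+m)$ is not contained in $[0,L)$. Let $U_L$ be the span of the functions
\[
w\mapsto\sum_{a=0}^{L-m}f(w_a,\dots,w_{a+m-1}),
\]
where $f\in\F$ has window length $m\le L$.

\begin{lema}\label{dim}
\begin{itemize}
\item[(a)] For $\cN$ one has $\dim V_L=O(L^3)$, while $\dim V_L^\partial$ and $\dim U_L$ are $O(L^2)$.
\item[(b)] Finite unions of polynomial families are polynomial. So is the family of tests that are products of a bounded number of translates of members of a polynomial family.
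\item[(c)] The family $\cK$ is polynomial.
\end{itemize}
\end{lema}

\begin{proof}
(a) A nonconstant section prescribes the number of ones in a subinterval of $[0,L)$. If the window is not contained in $[0,L)$, this subinterval is initial or final. The space $U_L$ has one generator for each pair $s\le m\le L$.

(b) A section of a product is a product of sections. So dimensions at most add under unions and at most multiply under products.

(c) The event (\ref{cluster}) is the intersection of $\{\tau_q=t\}$ with at most three translated count events. It is therefore enough to treat the events $\{\tau_q=t\}$. A translate of such an event says that the word $10^q$ occurs at $a+t$ and at no position of $[a,a+t)$.

Consider first the conditions at positions $j$ with $[j,j+q]\not\subset[0,L)$. Once the outside is fixed, they depend on $w$ only through the positions of its first and last 1, or their absence. Such functions span a space of dimension at most $L^2+1$.

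The remaining conditions, if there are any, are specified by $q<L$, by an interval of positions in $[0,L)$, and by whether an occurrence is required or forbidden at the last of them. This leaves $O(L^3)$ choices. So the sections span a space of dimension $O(L^5)$.
\end{proof}

\begin{lema}\label{rank}
A function of a stationary Markov chain with $k$ states has $\dim W_L\le k^2$. Renewal and alternating renewal processes have $\dim W_L=O(L^2)$.
\end{lema}

\begin{proof}
In the first case $\mu(uwv)$ is a linear combination of the entries of a $k\times k$ matrix that depends only on $w$.

For a renewal process and $w\ne0^L$, write $\mu(uwv)$ as a product of two factors. One is the product of $\pi$ over the distances between consecutive ones of $w$, and does not involve $u,v$. The other depends on $w$ only through the positions of its first and last 1.

For an alternating renewal process, use the product over the interior runs of $w$. The other factor depends on $w$ only through its first and last runs.
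\end{proof}

\begin{lema}\label{replace}
Partition $\Z$ into finite intervals. Let $P,P'$ be two laws on $\{0,1\}^\Z$, under each of which the words in these intervals are independent. Suppose that on each interval, of length $L$ say, the two laws give the same mean to every function in $V_L$. Then $\int f\,dP=\int f\,dP'$ for all $f\in\F$.
\end{lema}

\begin{proof}
Finitely many intervals meet the window of $f$. Change their laws one at a time. Given the other words, $f$ is a section as a function of the word being changed. So its mean is unaffected.
\end{proof}

\subsection{Generators}

In this subsection $\mu$ and $\F$ are as in Theorem \ref{gen}. We regard the elements of $\supp\pi$ as letters. For a string $\mathbf t=t_1\dots t_j$ of letters put
\[
[\mathbf t]=10^{t_1-1}\cdots10^{t_j-1},\qquad\|\mathbf t\|=\sum_it_i,\qquad\pi(\mathbf t)=\prod_i\pi(t_i).
\]
Thus $[\mathbf t]$ is a binary word of length $\|\mathbf t\|$, and it determines $\mathbf t$. We call $\|\mathbf t\|$ the \emph{duration}. Since $\pi$ is aperiodic and $p<1$, there are two distinct letters. We fix two, $a$ and $b$.

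\begin{lema}\label{code}
For every large $k$ there are disjoint sets $\C_0,\C_1$ of strings of $3k+3$ letters, of the same size $K$ with $1\le K\le4^k$, such that:
\begin{itemize}
\item[(a)] all members of $\C=\C_0\cup\C_1$ have the same duration $\ell$ and the same probability, and $\pi(\C)\le\pi(a)^{k+1}$;
\item[(b)] in any string, distinct occurrences of members of $\C$ do not overlap;
\item[(c)] $\sum_{\bc\in\C_0}\varphi([\bc])=\sum_{\bc\in\C_1}\varphi([\bc])$ for every $\varphi\in V_\ell$.
\end{itemize}
\end{lema}

\begin{proof}
Consider the $J=\binom{2k}{k}$ strings $a^{k+1}b\,\mathbf v\,b$, where $\mathbf v$ consists of $k$ letters $a$ and $k$ letters $b$. They form a synchronizing code of a standard type \cite{gilbert}. Every subset of them satisfies (a), with $\ell=(2k+1)a+(k+2)b$.

Suppose a nonempty proper suffix of one of them is a prefix of another, or of itself. It ends in $b$, so as a prefix it begins with $a^{k+1}$. But $a^{k+1}$ occurs only at the start of these strings. This contradiction proves (b).

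Choose a basis $\varphi_1,\dots,\varphi_d$ of $V_\ell$ made of $\{0,1\}$-valued functions. To each subset of the $J$ strings attach the vector of the sums of $\varphi_i([\bc])$ over that subset. There are $2^J$ subsets and at most $(J+1)^d$ vectors. Here $J$ grows exponentially in $k$, while $d=e^{o(k)}$. So for large $k$ two distinct subsets have the same vector. Removing their intersection gives disjoint sets that satisfy (c). They have the same size because $1\in V_\ell$, and so neither is empty.
\end{proof}

{\sl The cycles.} In the sequence of distances between consecutive ones, call an occurrence of a member of $\C$ a \emph{marker}. A \emph{filler} is a finite, possibly empty, string that contains no marker. Almost every sequence of distances decomposes as
\[
\cdots\bc_0\,\bd_0\,\bc_1\,\bd_1\cdots
\]
with markers $\bc_j$ and fillers $\bd_j$. By Lemma \ref{code}(b), \emph{any} concatenation of this form contains no markers other than the $\bc_j$. So its decomposition can always be read from the binary sequence. We call $(\bc_j,\bd_j)$ a \emph{cycle}.

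Under $\mu$, a marker starts at time 0 with probability
\begin{equation}\label{delta}
\delta=p\,\pi(\C)\le\pi(a)^{k+1}.
\end{equation}
Given this event, the first $j$ cycles take prescribed values exactly when the distances begin with their concatenation followed by a member of $\C$. The conditional probability is
\[
\prod_{i<j}\pi(\bc_i)\pi(\bd_i)=\prod_{i<j}\frac{\gamma(\bd_i)}{2K},\qquad\text{where }\gamma(\bd)=\pi(\C)\pi(\bd).
\]
Thus the markers are uniform on $\C$, the fillers have law $\gamma$, and all are independent. By Kac's lemma the mean cycle duration is $1/\delta$. Abramov's formula gives
\begin{equation}\label{hmu}
h(\mu)=\delta\,\big(\log(2K)+H(\gamma)\big).
\end{equation}

{\sl The fillers.} For each $m\ge1$, identify the fillers of duration $m$ with words in $\{0,1\}^m$. Apply Lemma \ref{cara} to the restriction of $\gamma$ to them and to the space $V_m$. Keep the mass of the empty filler. We obtain a law $\gamma^*$ on fillers that charges at most $\dim V_m$ fillers of duration $m$. Put
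\[
\gamma_\theta=(1-\theta)\gamma+\theta\gamma^*,\qquad0\le\theta\le1 .
\]
The law of the duration does not depend on $\theta$. Given that the duration is $m$, neither do the means of the functions in $V_m$.

Take independent variables $u_j,\bd_j$, $j\in\Z$, with $u_j$ uniform on $\{1,\dots,K\}$ and $\bd_j$ of law $\gamma_\theta$. Let $\bZ_\theta$ be the stationary concatenation of the cycles $(u_j,\bd_j)$, where cycle $j$ lasts $\ell+\|\bd_j\|$ units of time. Formally, it is the tower of height $\ell+\|\bd_0\|$ over this independent sequence.

\begin{lema}\label{noise}
Each $\bZ_\theta$ is isomorphic to a Bernoulli shift. Its entropy is continuous in $\theta$. As $k\to\infty$, one has $h(\bZ_0)\to h(\mu)$ and $h(\bZ_1)\to0$.
\end{lema}

\begin{proof}
The current cycle and the position inside it form an irreducible stationary Markov chain on a countable set. The law $\gamma$ charges the empty filler and every one-letter filler. So, for every $\theta$, the possible cycle durations include $\ell$ and $\ell+t$ for all $t\in\supp\pi$. Hence the chain is aperiodic.

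Write in cycle $j$ the word $[\bc][\bd_j]$, where $\bc$ is the $u_j$-th member of $\C_0$. The resulting binary process is a function of the state of the chain, and it determines the whole trajectory of the chain. Theorem \ref{classical}(d) gives the first claim.

By Abramov's formula,
\[
h(\bZ_\theta)=\delta\,\big(\log K+H(\gamma_\theta)\big).
\]
Split $H(\gamma_\theta)$ into the entropy of the duration and the conditional entropy given the duration. The first part does not depend on $\theta$. It is at most $\log(e/\delta)$, because $1+\E\|\bd\|\le1/\delta$. Given duration $m$, the entropy is continuous in $\theta$ and at most $m\log2$. Dominated convergence gives continuity.

By (\ref{delta}) and (\ref{hmu}), $h(\bZ_0)=h(\mu)-\delta\log2\to h(\mu)$. Finally, for each $\epsilon>0$, thinness gives a constant $C_\epsilon$ with $\log\dim V_m\le C_\epsilon+\epsilon m$ for all $m$. Hence
\[
h(\bZ_1)\le\delta\,\big(k\log4+\log(e/\delta)+C_\epsilon\big)+\epsilon .
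\]
By (\ref{delta}), the first term tends to zero as $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gen}]
{\sl Necessity.} Let $\nu$ be an ergodic count twin of $\mu$. It has density $p$, and
\[
\nu(10^n)=\nu(N_n=0)-\nu(N_{n+1}=0)=\mu(10^n).
\]
So, given $I_0=1$, its distances form a stationary sequence with marginal $\pi$. The entropy $H(\pi)$ is finite because $\pi$ has finite mean. By Abramov's formula, $h(\nu)\le pH(\pi)=h(\mu)$. Equality holds only if the distances are independent, that is, if $\nu=\mu$.

The process $\mu$ is a function of the time elapsed since the last one, which is an irreducible aperiodic Markov chain. By Theorem \ref{classical}(c) and (d), $\mu$ is isomorphic to every Bernoulli shift of entropy $h(\mu)$. This proves that (i) implies (ii). It also proves the converse when $h(\bX)=h(\mu)$.

\medskip
{\sl The splitting.} Suppose now that $0<h:=h(\bX)<h(\mu)$. By Lemma \ref{noise}, we can fix $k$ with $h(\bZ_1)<h/2$ and $h(\bZ_0)>h$. This fixes $\delta$. By Theorem \ref{pinsker}, $\bX\cong\bY\times\bB$, where $\bB$ is a Bernoulli shift and
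\[
h(\bY)<\min\{h/2,\ \delta\log2\}.
\]
Then $h/2<h(\bB)\le h$, so $h(\bZ_\theta)=h(\bB)$ for some $\theta$. By Ornstein's theorem we may assume that $\bX=\bY\times\bZ_\theta$.

\medskip
{\sl The hidden bits.} Let $\bS$ be the factor of $\bZ_\theta$ that records only the times at which cycles start. Let $G$ be the event, of probability $\delta$, that a cycle starts at time 0. The system $\bY\times\bS$ is ergodic, as a factor of $\bX$.

Induce it on $G$. The induced system has entropy $(h(\bY)+h(\bS))/\delta$. It has as a factor the independent sequence of cycle durations, which is nonatomic and has entropy $h(\bS)/\delta$. The difference is $h(\bY)/\delta<\log2$.

Theorem \ref{relative} therefore provides a $\{0,1\}$-valued function $\beta$ on $G$, measurable with respect to $\bY\times\bS$, with the following property. Let $\beta_j$ be the value of $\beta$ at the point $(y,s)$ shifted to the start of cycle $j$. Then $s$ and $(\beta_j)_{j\in\Z}$ almost surely determine $y$.

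\medskip
{\sl The coding.} Write in cycle $j$ the word $[\bc_j][\bd_j]$, where $\bc_j$ is the $u_j$-th member of $\C_{\beta_j}$. This defines a shift-equivariant map from $\bX$ to $\{0,1\}^\Z$. Let $A$ be the set where the symbol written at time 0 is 1.

From the binary sequence we read the markers and the fillers. They give $s$ and all the $\bd_j$, $u_j$ and $\beta_j$, and then also $y$. So the map is almost surely injective, and $A$ generates.

It remains to check the tests. Condition on $(y,s)$. This fixes the bits, and it fixes the partition of $\Z$ into marker intervals and filler intervals. The words in these intervals are conditionally independent. Marker $j$ is uniform on $\C_{\beta_j}$, and each filler has law $\gamma_\theta$ conditioned on its duration. This includes the cycle that covers time 0, whose size bias depends only on its duration.

Under $\mu$, given the same starting times of the cycles, the words are also independent. There the markers are uniform on $\C$ and the fillers have law $\gamma$ conditioned on the duration. By Lemma \ref{code}(c) and the choice of $\gamma_\theta$, Lemma \ref{replace} applies to these two conditional laws. Finally, the starting times have the same law in both models. Integrating over $(y,s)$ shows that the visit process of $A$ is an $\F$-twin of $\mu$.
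\end{proof}

\subsection{Polynomial complexity}

In this subsection $\mu$ is any mixing process. Orthogonality of functions on $\{0,1\}^L$ refers to counting measure. Call $g:\{0,1\}^L\to[0,\infty)$ \emph{admissible} if $g-1\perp W_L$, that is, if
\begin{equation}\label{adm}
\sum_wg(w)\mu(uwv)=\sum_w\mu(uwv)\qquad\text{for all }u,v .
\end{equation}
For words $w_i,\dots,w_j$ placed in consecutive blocks $[lL,(l+1)L)$, $i\le l\le j$, set
\[
\mu_g(w_i,\dots,w_j)=\mu(w_i\cdots w_j)\prod_{l=i}^jg(w_l).
\]
By (\ref{adm}) these weights are consistent and have total mass one. They define a $\sigma^L$-invariant probability $\mu_g$. Its average over $L$ consecutive shifts is a process, which we denote by $\bar\mu_g$.

Let $\cE_L(\F)$ be the span of two sets of functions: the products $\varphi\chi$ with $\varphi\in V_L^\partial$ and $\chi\in W_L$, and the functions $w\mapsto\varphi(w)\mu(w)$ with $\varphi\in U_L$. Then
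\begin{equation}\label{dimE}
\dim\cE_L(\F)\le\dim V_L^\partial\cdot\dim W_L+\dim U_L .
\end{equation}

\begin{lema}\label{weights}
Let $g$ be admissible.
\begin{itemize}
\item[(a)] The process $\bar\mu_g$ is ergodic.
\item[(b)] The weight $g\otimes g$ on $\{0,1\}^{2L}$ is admissible, and $\bar\mu_{g\otimes g}=\bar\mu_g$.
\item[(c)] If $g'\ge0$ and $g'-g\perp\cE_L(\F)$, then $g'$ is admissible and $\bar\mu_{g'}$ is an $\F$-twin of $\bar\mu_g$.
\end{itemize}
\end{lema}

\begin{proof}
(a) Let $B,B'$ be cylinders that prescribe whole consecutive blocks. Let $g(B)$ and $g(B')$ be the products of $g$ over those blocks. For large $n$, identity (\ref{adm}) removes the weights of the intermediate blocks one at a time. Thus
\[
\mu_g(B\cap\sigma^{-nL}B')=g(B)g(B')\,\mu(B\cap\sigma^{-nL}B')\longrightarrow\mu_g(B)\mu_g(B').
\]
So $\mu_g$ is mixing for $\sigma^L$. A $\sigma$-invariant set therefore has $\mu_g$-measure 0 or 1, and it has the same measure under $\bar\mu_g$.

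(b) Apply (\ref{adm}) twice, and note that $\mu_{g\otimes g}=\mu_g$.

(c) The weight $g'$ is admissible because $W_L\subset\cE_L(\F)$. For $f\in\F$ with window length $m$,
\[
L\int f\,d\bar\mu_g=\sum_{a=0}^{L-1}\int f\circ\sigma^a\,d\mu_g .
\]
The terms with $a+m\le L$ add up to $\sum_wg(w)\mu(w)\varphi(w)$ for some $\varphi\in U_L$. This sum is the same for $g'$.

In any other term the window meets at least two blocks, so it is contained in none. The term has the form
\[
\sum_{w_0,\dots,w_j}(f\circ\sigma^a)(w_0\cdots w_j)\,\mu(w_0\cdots w_j)\prod_{l=0}^jg(w_l).
\]
As functions of a single $w_l$, the first factor lies in $V_L^\partial$ and the second in $W_L$. Hence $g$ can be replaced by $g'$ one block at a time without changing the sum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{poly}]
For (b) take $\F=\cN$. We first add tests that will preserve ergodicity in the limit. List the nonempty binary words as $v_1,v_2,\dots$, with $|v_i|\le i$. Let $\cG_i$ consist of the events that $v_i$ occurs both at 0 and at $n$, for $n\ge0$, with window $[0,n+|v_i|)$. Put
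\[
\F_j=\F\cup\cG_1\cup\dots\cup\cG_j,\qquad L_j=2^j,\qquad D_j=\dim\cE_{L_j}(\F_j).
\]

{\sl The dimensions.} Let $i\le L$. The event that $v_i$ occurs at a given position has at most $3L$ distinct sections, over all positions. At most $2i$ of them come from occurrences not contained in $[0,L)$. If a translated window of a test in $\cG_i$ is not contained in $[0,L)$, then one of its two occurrences is of this last kind. Hence
\[
\dim V_L^\partial(\cG_i)\le6iL,\qquad\dim U_L(\cG_i)\le L .
\]
So at length $L_j$ the added tests increase $\dim V^\partial_{L_j}$ and $\dim U_{L_j}$ by $O(j^2L_j)=O(L_j^2)$. By (\ref{dimE}), $D_j$ is polynomially bounded in $L_j$ in case (a). In case (b), Lemma \ref{dim}(a) gives $D_j=O(L_j^2)$.

\medskip
{\sl The construction.} Start with $g_0\equiv1$ on $\{0,1\}$. Given $g_{j-1}$, apply Lemma \ref{cara} to $g_{j-1}\otimes g_{j-1}$ and the space $\cE_{L_j}(\F_j)$. This gives $g_j\ge0$, supported on at most $D_j$ words. Each of them is a concatenation of two words of $\supp g_{j-1}$.

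By Lemma \ref{weights}, every $g_j$ is admissible, $\nu_j=\bar\mu_{g_j}$ is ergodic, and $\nu_j$ is an $\F_j$-twin of $\nu_{j-1}$. The test with $n=0$ in $\cG_i$ shows that $\nu_j(v_i)$ is constant for $j\ge i$. So $\nu_j$ converges weakly to a process $\nu$. It is an $\F$-twin of $\nu_0=\mu$, and a $\cG_i$-twin of $\nu_i$ for every $i$.

The mean and variance of the ergodic averages of the cylinder $v_i$ are determined by the tests in $\cG_i$. Since $\nu_i$ is ergodic, these variances tend to zero under $\nu$ as well. This holds for every cylinder, so $\nu$ is ergodic.

\medskip
{\sl The complexity.} Given $n\ge2$, choose $j$ with $n\le L_j<2n$. Let $w$ have length $n$ and $\nu(w)>0$. Then $\nu_{j'}(w)>0$ for some $j'\ge j$, so $w$ occurs in a concatenation of words of $\supp g_j$. It starts in one of these words and ends in that word or the next. Therefore
\[
c_\nu(n)\le L_jD_j^2 .
\]
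This is polynomially bounded in case (a), and is $O(n^5)$ in case (b).
\end{proof}

\subsection{Lower bounds}

We view word probabilities as a flow on the Rauzy graph. Tijdeman \cite{tijdeman} bounded complexity from below through rational independence of letter frequencies. The count of distinct flow values below follows Boshernitzan \cite{bosh}.

\begin{lema}\label{rauzy}
Let $\nu$ be ergodic and $n\ge1$. Put $\Delta=c_\nu(n)-c_\nu(n-1)$, with $c_\nu(0)=1$. The positive numbers $\nu(w)$, $|w|=n$, span over $\Q$ a space of dimension at most $\Delta+1$. They take at most $3\Delta+1$ distinct values.
\end{lema}

\begin{proof}
Take the words of positive probability of length $n-1$ as vertices, and those of length $n$ as edges from prefix to suffix. By ergodicity this graph is strongly connected. By stationarity $\nu$ is a circulation on it. The real circulations have a basis of $\Delta+1$ integer vectors, given by the fundamental cycles of a spanning tree. This proves the first claim.

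If $\Delta=0$, the graph is a cycle and the flow is constant. Otherwise call a vertex \emph{branching} if its in-degree or out-degree exceeds one. There are between 1 and $2\Delta$ branching vertices, and at most $3\Delta$ edges leave them. The flow does not change through the other vertices. Following any edge backwards, we reach an edge that leaves a branching vertex and carries the same flow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Write $c=c_\nu$.

(a) For $1\le s\le t$, let $P_{s,t}$ be the $\mu$-probability, given $I_0=1$, that the $s$-th subsequent one is at time $t$. The variable $(N_m-s)^+$ counts the ones in the window that are followed by at least $s$ further ones in it. Therefore
\[
\E_\nu(N_m-s)^+=\E_\mu(N_m-s)^+=p\sum_{t=s}^{m-1}(m-t)P_{s,t}.
\]
For fixed $s$ these equations are triangular. It follows that the rational span of the $\nu(w)$, $|w|=n$, contains the $\binom n2+2$ numbers
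\begin{equation}\label{numbers}
1,\qquad p,\qquad pP_{s,t}\quad(1\le s\le t\le n-1).
\end{equation}

We show that they are linearly independent over $\Q$. The probability $P_{s,t}$ is a sum over $\binom{t-1}{s-1}$ paths. Each path has $s$ transitions out of state 1 and $t-s$ transitions out of state 0. Exactly $t-s$ of its transitions enter state 0, and these contribute factors $1-\rho$ or $1-\eta$. Hence, as a polynomial in $\rho$ and $\eta$,
\begin{equation}\label{top}
P_{s,t}=(-1)^{t-s}\binom{t-1}{s-1}\rho^s\eta^{t-s}+\text{terms of degree less than }t .
\end{equation}
Since $p=\eta/(1-\rho+\eta)$, a rational relation among the numbers (\ref{numbers}) reads
\[
\alpha(1-\rho+\eta)+\eta\Big(\alpha'+\sum_{s,t}\alpha_{s,t}P_{s,t}\Big)=0 .
\]
By algebraic independence this is an identity of polynomials. Setting $\eta=0$ gives $\alpha=0$. The leading monomials in (\ref{top}) are distinct and nonconstant, so all the other coefficients vanish too.

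Lemma \ref{rauzy} now gives $c(n)-c(n-1)\ge\binom n2+1$ for every $n\ge1$. Summing,
\[
c(n)\ge1+n+\binom{n+1}{3}=\frac{n^3+5n+6}{6}.
\]

(b) Let $b_s$ be the binomial probability in (\ref{binom}). There are at least $(1-p)n/2$ integers $s$ with $(1+p)n/2\le s\le n$. For these,
\[
\frac{b_{s+1}}{b_s}=\frac{(n-s)p}{(s+1)(1-p)}\le\frac{p}{1+p}<\frac12 .
\]
The most likely word of length $n$ with $s$ ones has $\nu$-probability in $[b_s/c(n),b_s]$. A given number lies in at most $1+\log_2c(n)$ of these intervals. By Lemma \ref{rauzy},
\[
3\big(c(n)-c(n-1)\big)+1\ge\frac{(1-p)n}{2(1+\log_2c(n))}.
\]
Sum over the lengths up to $n$, using that $c$ is nondecreasing. Since all counts occur, $c(n)>n$. We get
\[
4c(n)\ge3c(n)+n\ge\frac{(1-p)n^2}{4(1+\log_2c(n))}.
\]
If $c(n)\le n^2$, this gives the claim. If $c(n)>n^2$, the claim is immediate.
\end{proof}

\section{Appendix}

\subsection{Carath\'eodory's theorem}

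\begin{lema}\label{cara}
Let $g\ge0$ be a function on a finite set, and let $V$ be a space of real functions on that set. There is $g'\ge0$ with $g'-g\perp V$, $\supp g'\subset\supp g$ and $|\supp g'|\le\dim V$.
\end{lema}

\begin{proof}
If $|\supp g|>\dim V$, some nonzero function supported in $\supp g$ is orthogonal to $V$. Choose its sign so that it has a negative value. Add to $g$ the largest multiple of it that keeps the sum nonnegative. The support shrinks, and we repeat.
\end{proof}

\subsection{Entropy and generators}

\begin{teo}\label{classical}
\begin{itemize}
\item[(a)] (Abramov \cite{abramov}.) The system induced by an ergodic system $\bX$ on a set of measure $\delta>0$ is ergodic and has entropy $h(\bX)/\delta$.
\item[(b)] (Sinai; see \cite{ornstein}.) An ergodic system $\bX$ has as a factor every finite-alphabet Bernoulli shift of entropy at most $h(\bX)$.
\item[(c)] (Ornstein \cite{ornstein}.) Bernoulli shifts of equal entropy are isomorphic.
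\item[(d)] A finite-valued function of an irreducible aperiodic stationary Markov chain on a countable set is absolutely regular \cite[Theorem 3.2]{bradley}. Hence it is isomorphic to a Bernoulli shift (Friedman and Ornstein \cite{fo}).
\end{itemize}
\end{teo}

\begin{teo}[Austin \cite{austin}]\label{pinsker}
For every $\epsilon>0$, an ergodic system of positive entropy is isomorphic to the direct product of a Bernoulli shift and a system of entropy less than $\epsilon$.
\end{teo}

The last result is the relative Krieger theorem of Kifer and Weiss \cite{kw}. See also \cite[Corollary 1.2 and Proposition 9.1]{seward}.

\begin{teo}\label{relative}
Let $\bX$ be a nonatomic ergodic system of finite entropy, and let $\bX'$ be a factor with $h(\bX)-h(\bX')<\log2$. There is a two-set partition whose iterates, together with the $\sigma$-algebra of $\bX'$, generate the $\sigma$-algebra of $\bX$ modulo null sets.
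\end{teo}

\end{document}
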